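# Minimax prediction of individual surfaces in Gaussian surface functional models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In surface functional data, each subject is measured on its own random grid of visits and locations. We ask how well the best predictor of a new subject's surface, given $N$ visits at $M$ locations, can be learned from $n$ other subjects. The surfaces are Gaussian with unknown mean and covariance, and the errors are Gaussian with known variance. The mean and the factors are Hölder smooth, with smoothness above half the dimension in each domain and with norms decaying at a sufficiently fast polynomial rate. For $\min(N,M)=O(n)$ we determine the exact order, in probability, of the minimax excess prediction risk. Training grids are assumed to exceed the new subject's grid by a fixed fraction. For rank $J$ they may have the same size as that grid once $N,M>2J$. The rate has three regimes, which differ from those known for the mean. On balanced grids it equals the regression rate for $nNM$ independent observations. On unbalanced grids it increases with the denser count and then saturates. For twice differentiable surfaces and a bounded number of visits, the best predictor is uniformly learnable if and only if $M=o(n^2)$ on a line, and $M=o(n)$ in a volume.

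*AMS 2020 subject classifications:* primary 62R10; secondary 62C12, 62C20, 62G05.

*Keywords:* Crossed design; Empirical Bayes; Minimax rate; Phase transition; Trajectory recovery.

## 1. Introduction

The effect of sampling frequency on the estimation of population quantities from curve data is well understood. See Cai and Yuan [2] for the mean, Zhang and Wang [20] for the mean and covariance, and Yan and Yao [18] for principal components. Such estimates are often used to reconstruct individual curves. The standard method, due to Yao et al. [19], substitutes them into the Gaussian conditional expectation.

Longitudinal imaging adds a second domain. A subject is scanned at a few times, and every scan covers the same large set of locations. Chen et al. [4] formalized this crossed design as the surface functional model. They divided the designs into nine cases according to the behavior of the local linear mean estimator, and left covariance estimation and principal component analysis for later work. A main purpose of those steps is to predict a subject's image at a time when no scan was taken.

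Predictors for repeated functional observations were proposed in [3,16], and for sparsely sampled surfaces with separable covariance in [14]. The closest rate results concern a single domain. Gajardo et al. [6] give upper bounds for plug-in predictors when the new subject's number of observations grows sufficiently slowly. Horiguchi et al. [7] obtain subject-level rates in a two-level model in which the population function is learned from the other subjects. These works do not determine the minimax cost of an unknown covariance under a crossed design.

The aim of this paper is to determine that cost. Let the two domains have dimensions $d_1,d_2$ and smoothness indices $r_1,r_2$. Put

$$a_1=\frac{2r_1}{d_1},\quad a_2=\frac{2r_2}{d_2},\quad \frac1a=\frac1{a_1}+\frac1{a_2},$$

$$\rho=(nNM)^{-a/(a+1)},\quad v=N^{-a_1-1}+M^{-a_2-1},\quad \kappa=NM\rho=\Big(\frac{NM}{n^a}\Big)^{1/(a+1)}.$$

Under the conditions summarized in the abstract and stated in Assumptions 1 and 2, our contributions are as follows.

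(a) The minimax excess risk, in probability, has exact order

$$\rho+v\min(1,\kappa).\tag{1}$$

There are no logarithmic factors. The covariance may have infinite rank, and neither separability nor eigenvalue gaps are assumed.

(b) On balanced grids, where $NMv=O(1)$, the rate is $\rho$. It continues below $1/n$, the order at which estimation of the mean stops improving.

(c) For bounded $N$ the rate increases with $M$. Once $M$ has order $n^a$ or more, no procedure is uniformly consistent for the best predictor. This includes every procedure built on estimated principal components.

(d) For rank $J$, the training subjects need no spare visit if $N>2J$, and one spare visit always suffices. For $2\le N\le J$ the spare visit cannot in general be dropped.

Section 2 introduces the model and two predictors. Section 3 contains the theorems and their proofs, and Section 4 concludes. Lemmas are collected in Appendix A.

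## 2. Methodology

Subject $i\in\{0,\ldots,n\}$ is observed on the grid $D_i=\{(T_{ij},S_{ik}):j\le N_i,\ k\le M_i\}$ in $[0,1]^{d_1}\times[0,1]^{d_2}$. The model is

$$Y_{ijk}=Z_i(T_{ij},S_{ik})+\epsilon_{ijk},\qquad Z_i=f_0+\sum_{l\ge1}\xi_{il}f_l.$$

The scores $\xi_{il}$ and errors $\epsilon_{ijk}$ are standard normal, the known error variance having been scaled to one. The unknown parameter is $F=(f_l)_{l\ge0}$, and the factors need not be orthogonal. Subject $0$ is the new subject, with $N_0=N$ and $M_0=M$.

Let $P=P_T\otimes P_S$ be the law of a design point, and let $P_D$ be the empirical measure of a grid $D$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, with a subscript $D$ for $L^2(P_D)$. Euclidean and $\ell^2$ norms are written $|\cdot|$.

The space $C^r$ consists of functions with bounded derivatives up to order $\lceil r\rceil-1$, the highest ones being Hölder with exponent $r-\lceil r\rceil+1$. Define

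$$\|f\|_H=\sup_s\|f(\cdot,s)\|_{C^{r_1}}+\sup_t\|f(t,\cdot)\|_{C^{r_2}},$$

$$\mathcal F=\{F:\|f_l\|_H\le L(1+l)^{-b}\text{ for all }l\ge0\}.$$

For $J\ge1$, let $\mathcal F_J$ be the subclass with $f_l=0$ for $l>J$.

For one subject with grid $D$ and response vector $Y$, let $\mu=f_0|_D$ and let $A$ have columns $f_l|_D$, $l\ge1$. Put

$$\Omega=(I+AA^\top)^{-1},\quad z=\Omega(Y-\mu),\quad \hat\xi=A^\top z,\quad m_F=f_0+\sum_{l\ge1}\hat\xi_lf_l.$$

Then $m_F=\mathrm E_F(Z\mid D,Y)$ and $m_F|_D=Y-z$. We add a subject index or a superscript $F$ when needed.

The oracle predictor is $Z^*=m_{F,0}$. Any predictor $\hat Z$ computed from all the data satisfies

$$\mathrm E(\|\hat Z-Z_0\|^2\mid\text{data})-\mathrm E(\|Z^*-Z_0\|^2\mid\text{data})=\|\hat Z-Z^*\|^2.$$

We study the minimax quantile (cf. [13]) of this excess risk over $\mathcal C=\mathcal F$ or $\mathcal C=\mathcal F_J$:

$$\mathcal R_\delta(\mathcal C)=\inf\Big\{x:\ \sup_{F\in\mathcal C}\Pr\nolimits_F(\|\hat Z-Z^*\|^2>x)\le\delta\ \text{ for some }\hat Z\Big\}.$$

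Both of our predictors search a finite set $\mathcal N\subset\mathcal C$. By Lemma 1 it can be chosen so that every $F\in\mathcal C$ has an approximant $F^\circ\in\mathcal N$ with

$$\sum_{l\ge0}\|f_l-f_l^\circ\|_\infty^2\le\rho,\qquad\text{while}\qquad\ln|\mathcal N|\le C\rho^{-1/a}=Cn\kappa.\tag{2}$$

**The likelihood predictor.** Cut the training grids down to a common size, specified in Section 3.2. Let $\hat F$ maximize the Gaussian likelihood of these $n$ subjects over $\mathcal N$, and set $\hat Z=m_{\hat F,0}$.

**The penalized risk predictor.** Cut all $n+1$ grids down to size $N\times M$. Define

$$\mathrm{SURE}(F)=\sum_{i=0}^n\big(|z_i^F|^2-2\operatorname{tr}\Omega_i^F\big),$$

$$\mathrm{pen}(F)=\sum_{i=0}^n\min_{u\in\ell^2}\Big\{NM\Big\|m_{F,i}-f_0-\sum_{l\ge1}(1+l)u_lf_l\Big\|_{D_i}^2+\kappa|u|^2\Big\}.$$

Let $\tilde F$ minimize $\mathrm{SURE}+\mathrm{pen}$ over $\mathcal N$, with ties broken in a fixed order, and let $\tilde u_i$ be the corresponding inner minimizers. Set $\tilde Z_i=\tilde f_0+\sum_{l\ge1}(1+l)\tilde u_{il}\tilde f_l$. The predictor is $\tilde Z_0$.

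**Remark 1.** Up to a constant, SURE is Stein's unbiased risk estimate [17], and it is also the score matching criterion of [8]. It measures accuracy only on the grids. The penalty requires the fitted values to be reproduced with moderate scores, which allows extrapolation to unobserved visits and locations.

## 3. Theoretical results

We write $x\lesssim y$ if $x\le Cy$ for a constant depending only on the fixed constants of the model and assumptions. We write $x\asymp y$ if both $x\lesssim y$ and $y\lesssim x$. Constants never depend on $n$, $N$, $M$ or $F$, and dependence on $\delta$ is indicated. Put $\bar a=\max(a_1,a_2)$ and $w=v+(NM)^{-1}$.

### 3.1. Lower bound

**Assumption 1.**

(A) The $T_{ij}$ have law $P_T$ and the $S_{ik}$ have law $P_S$, both with densities bounded above and away from zero. All times, locations, scores and errors are independent.

(B1) $F\in\mathcal F$, with $b>1$.

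(C1) The counts are deterministic, with $N\le N_i\le C_0N$ and $M\le M_i\le C_0M$.

**Theorem 1** (Lower bound). *Under Assumption 1, there is $\delta_0>0$ such that for all $\delta\le\delta_0$,*

$$\mathcal R_\delta(\mathcal F_1)\gtrsim\rho+v\min(1,\kappa).$$

**Proof.** We use a hypercube in the manner of Assouad. Let $\varepsilon^2\le\rho$. In the half of the domain where the first time coordinate is below $1/2$, place $K\asymp\varepsilon^{-2/a}$ disjoint boxes. Their time sides have order $\varepsilon^{1/r_1}$ and their space sides have order $\varepsilon^{1/r_2}$. On box $k$ put a rescaled smooth bump $\psi_k$ whose height is a small multiple of $\varepsilon$. For $\omega\in\{-1,1\}^K$ set $f_\omega=\sum_k\omega_k\psi_k$. Then

$$\|f_\omega\|_H\le L2^{-b-1},\quad\|f_\omega\|_\infty\le\varepsilon,\quad\|\psi_k\|^2\asymp\varepsilon^2/K\lesssim(nNM)^{-1}.$$

Consider $Z_i=\xi_i(g+f_\omega)$ in two cases.

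*Case 1.* Take $\xi_i\equiv1$, $g=0$ and $\varepsilon^2=\rho$.

*Case 2.* Take $\xi_i$ standard normal and $\varepsilon^2=\min\{\rho,(NM)^{-1}\}$. Let $g=g(t)$ be a bump on a cube in the other half of the time domain. Choose the cube to have volume of order $1/N$ and probability at most $1/(2N)$. A height of order $N^{-a_1/2}$ gives $\|g\|_H\le L2^{-b-1}$ and $\|g\|^2\asymp N^{-a_1-1}$.

Both families lie in $\mathcal F_1$. Give $\omega$ the uniform prior, and let $\mathcal D$ consist of all the data and all the $\xi_i$. Define

$$b_{ik}=\sum_{x\in D_i}\psi_k(x)Y_i(x),\qquad s_{ik}=\sum_{x\in D_i}\psi_k(x)^2.$$

Given $\mathcal D$, the $\omega_k$ are independent, with log-odds $\ell_k=2\sum_i\xi_ib_{ik}$ and variances $\cosh^{-2}(\ell_k/2)$. Each $b_{ik}$ equals $\omega_k\xi_is_{ik}$ plus normal noise of variance $s_{ik}$. Since $\sum_i\mathrm Es_{ik}\lesssim1$, we obtain $\mathrm E|\ell_k|\lesssim1$. In Case 2 we have $s_0:=\sum_ks_{0k}\le NM\varepsilon^2\le1$, so that also $\mathrm E(|\ell_k|\mid D_0)\lesssim1$.

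Draw $\omega'$ from the posterior, independently of $\omega$ given $\mathcal D$. The pairs $(\mathcal D,\omega)$ and $(\mathcal D,\omega')$ have the same law. Hence every predictor satisfies

$$\Pr(\|\hat Z-Z^*_\omega\|^2\ge x/4)\ge\tfrac12\Pr(\|Z^*_\omega-Z^*_{\omega'}\|^2\ge x).\tag{3}$$

In Case 1, $Z^*_\omega=f_\omega$. The variable $\|f_\omega-f_{\omega'}\|^2$ is at most $4\rho$, and its mean is $2\sum_k\|\psi_k\|^2\,\mathrm E\cosh^{-2}(\ell_k/2)\gtrsim\rho$. It therefore has order $\rho$ with probability bounded away from zero.

In Case 2, let $\mathcal A$ be the event that no visit of subject $0$ falls in the cube supporting $g$. On $\mathcal A$,

$$Z^*_\omega=(g+f_\omega)\frac{\sum_k\omega_kb_{0k}}{1+s_0}.$$

Thus $\|Z^*_\omega-Z^*_{\omega'}\|^2\ge\|g\|^2X^2/4$, where $X=1_{\mathcal A}\sum_k(\omega_k-\omega_k')b_{0k}$.

Given $D_0$ and $\omega$, the sum $\sum_k\omega_kb_{0k}$ is centered normal with variance $s_0(1+s_0)$. Hence $\mathrm EX^4\lesssim(NM\varepsilon^2)^2$. Likewise $b_{0k}$ is centered normal with variance $s_{0k}(1+s_{0k})$. By the Cauchy–Schwarz and Markov inequalities, for a large constant $C$ the event $|\ell_k|>C$ carries at most half of $\mathrm E(b_{0k}^2\mid D_0)$. It follows that

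$$\mathrm EX^2=2\sum_k\mathrm E\{1_{\mathcal A}b_{0k}^2\cosh^{-2}(\ell_k/2)\}\gtrsim\mathrm E(1_{\mathcal A}s_0)\ge\tfrac12NM\|f_\omega\|^2\gtrsim NM\varepsilon^2.$$

The Paley–Zygmund inequality gives $X^2\gtrsim NM\varepsilon^2=\min(1,\kappa)$ with probability bounded away from zero.

By (3), both $\rho$ and $N^{-a_1-1}\min(1,\kappa)$ are lower bounds up to constants. Exchanging the two domains gives the remaining term. □

In Case 2, a faint and diffuse pattern in the observed scans announces a much larger change at an unobserved time. The oracle knows the pattern and sums the evidence over all locations. A statistician has to learn the pattern box by box.

### 3.2. Upper bounds

**Assumption 2.**

(B2) $a_1>1$, $a_2>1$ and $b\ge b_0$, where $b_0=b_0(a_1,a_2)$ is given in Lemma 3.

(C2) $\min(N,M)\le C_0n$.

(C3) One of the following holds for all $i\ge1$.

- (a) The class is $\mathcal F$, and $N_i\ge(1+c_*)N$ and $M_i\ge(1+c_*)M$ for a fixed $c_*\in(0,1]$.
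- (b) The class is $\mathcal F_J$, with $N_i>N$ if $N\le2J$, and $M_i>M$ if $M\le2J$.

**Remark 2.** (i) For fixed finite rank, the condition on $b$ amounts to a change of $L$. (ii) For $r_1=r_2=2$, (B2) allows dimensions up to three. (iii) When $N,M>2J$, (C3)(b) allows all $n+1$ grids to have the same size.

Under (C3)(a), put $N'=\lceil c_*N\rceil$ and $M'=\lceil c_*M\rceil$, and compute the likelihood on grids of size $(N+N')\times(M+M')$.

Under (C3)(b), compute it on grids of size $(N+1_{\{N\le2J\}})\times(M+1_{\{M\le2J\}})$. In this case put $N'=1$ if $N\le2J$ and $N'=N$ otherwise, and define $M'$ in the same way.

In both cases $N'\asymp N$ and $M'\asymp M$. Let $h^2(F,F')=\int(\sqrt{p_F}-\sqrt{p_{F'}})^2$ be the squared Hellinger distance for one subject's grid and responses at size $(N+N')\times(M+M')$.

**Theorem 2** (Likelihood predictor). *Suppose that Assumption 1, (B2) and (C3) hold. For each $\delta\in(0,1)$ there are $\kappa_\delta\in(0,1]$ and $C_\delta$ such that, whenever $\kappa\le\kappa_\delta$,*

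$$\sup_{F\in\mathcal C}\Pr\nolimits_F\{\|\hat Z-Z^*\|^2>C_\delta(\rho+v\kappa)\}\le\delta.$$

**Proof.** *Step 1: Density estimation.* We use the argument of Barron and Cover [1]. Let $h_0$ be the Hellinger distance at the grid size used in the likelihood. Let $\ell(F')$ be the log-likelihood ratio of $F'$ to the true $F$. For every $F'$,

$$\mathrm E\exp\{\ell(F')/2+nh_0^2(F,F')/2\}\le1.$$

Summing over $\mathcal N$ and applying Jensen's inequality gives $\mathrm E\{\ell(\hat F)+nh_0^2(F,\hat F)\}\le2\ln|\mathcal N|$.

Now $\ell(\hat F)\ge\ell(F^\circ)$, and $-\mathrm E\ell(F^\circ)$ is a Kullback–Leibler divergence. Revealing the scores can only increase this divergence, so (2) bounds it by $2n\kappa$. Therefore $\mathrm Eh_0^2(F,\hat F)\lesssim\kappa$. Under (C3)(a), $h=h_0$. Under (C3)(b), $h\lesssim h_0$ by Lemma 4. In either case,

$$\mathrm Eh^2(F,\hat F)\lesssim\kappa.\tag{4}$$

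*Step 2: A statistic that detects prediction error.* Fix $F,F'\in\mathcal C$ and write $h=h(F,F')$. Consider a subject with $N+N'$ visits and $M+M'$ locations. Let $O=(D,Y)$ be its data on the first $N$ visits and first $M$ locations. Let $(D',Y')$ be its data on the remaining visits crossed with the remaining locations. The grid $D'$ is independent of $(O,Z)$. With both predictors computed from $O$, define

$$\Delta=m_{F'}-m_F,\qquad W=\langle\Delta,Y'-m_F\rangle_{D'}.$$

Then $\mathrm E_F(W\mid O)=0$ and $\mathrm E_{F'}(W\mid O)=\|\Delta\|^2$.

Under $F$ and given $O$, the error $e=Z-m_F$ is centered Gaussian, and the scores have covariance $(I+A^\top A)^{-1}$. So for each linear functional $\varphi$ that is continuous in the supremum norm,

$$\mathrm E_F\{\varphi(e)^2\mid O\}=\sup_{g\in\mathcal B_F}\varphi(g)^2,\qquad\mathcal B_F=\Big\{g=\sum_{l\ge1}u_lf_l:\ |u|^2+NM\|g\|_D^2\le1\Big\}.$$

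Put $\Lambda_F=\sup_{g\in\mathcal B_F}\|g\|^2$, and note that $\|g\|_H\lesssim1$ on $\mathcal B_F$.

Apply (11) of Lemma 1 on $D'$ to the function $\Delta e$, and average each of its four terms over $e$. The preceding identity, Cauchy–Schwarz and (10) give

$$\mathrm E_F(\langle\Delta,e\rangle_{D'}^2\mid O)\lesssim\|\Delta\|^2\Big\{\Lambda_F+\sup_{g\in\mathcal B_F}\Psi(g)\Big\}\lesssim\|\Delta\|^2(\Lambda_F+v),$$

where $\Psi$ is defined in Lemma 1. The measurement errors add $\|\Delta\|^2/(N'M')$ to the second moment of $W$.

Under $F'$ the same bounds hold with $\Lambda_{F'}$, and $W$ contains the extra term $\|\Delta\|_{D'}^2$. By (10) and (11), the conditional second moment of that term is at most $C\|\Delta\|^2(\|\Delta\|^2+v\|\Delta\|_H^2)$.

For $B\ge1$, let $\mathcal E$ be the event that $\Lambda_F+\Lambda_{F'}\le Bw$ and $\|\Delta\|_H^2\le B$. On $\mathcal E$, under both models,

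$$\mathrm E(W^2\mid O)\lesssim\|\Delta\|^2(\|\Delta\|^2+Bw).\tag{5}$$

*Step 3: From Hellinger distance to prediction.* Set

$$\bar W=\frac{1_{\mathcal E}W}{\|\Delta\|^2+Bw},\qquad U=\frac{1_{\mathcal E}\|\Delta\|^2}{\|\Delta\|^2+Bw}\in[0,1].$$

By (5), $\mathrm E(\bar W^2\mid O)\lesssim U$ under both models. Cauchy–Schwarz yields

$$\mathrm E_{F'}U=\mathrm E_{F'}\bar W-\mathrm E_F\bar W\le h\{2\mathrm E_F\bar W^2+2\mathrm E_{F'}\bar W^2\}^{1/2}\lesssim h(\mathrm E_FU+\mathrm E_{F'}U)^{1/2}.$$

Since $U\le1$, we also have $\mathrm E_FU\le2\mathrm E_{F'}U+2h^2$. Together these inequalities give $\mathrm E_FU\lesssim h^2$.

Lemma 3(i) bounds $\Lambda_F/w$ and $\Lambda_{F'}/w$ in probability, uniformly over the class. Moreover, $\mathrm E_F\|m_F\|_H\le\sum_l\|f_l\|_H\lesssim1$, and likewise for $F'$. Probabilities under the two models differ by at most $h$. We can therefore choose $B=B_\delta$ so that $\Pr_F(\mathcal E^c)\le\delta/8+h$.

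On $\mathcal E$, the inequality $U\le1/2$ implies $\|\Delta\|^2\le2BwU$. Markov's inequality now provides $c_\delta,C_\delta'$ such that

$$h^2\le x\le c_\delta\quad\Longrightarrow\quad\Pr\nolimits_F(\|m_{F'}-m_F\|^2>C_\delta'wx)\le\delta/2.\tag{6}$$

By (4), $h^2(F,\hat F)\le C\kappa/\delta$ with probability at least $1-\delta/2$. Since $\hat F$ is independent of subject $0$, we may apply (6) conditionally on $\hat F$. The result follows from $w\kappa=\rho+v\kappa$. □

Jiang and Zhang [10] bound empirical Bayes regret by a Hellinger distance when the targets are the means of the observed coordinates. Here the target includes unobserved visits. Step 3 instead applies the Hellinger form of the Cramér–Rao inequality [9] to a statistic built on a second grid.

When $\kappa$ is large, (4) carries no information and a different argument is needed.

**Theorem 3** (Penalized risk predictor). *Suppose that Assumption 1, (B2) and (C2) hold. For each $\delta\in(0,1)$ there is $C_\delta$ such that*

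$$\sup_{F\in\mathcal C}\Pr\nolimits_F\{\|\tilde Z_0-Z^*\|^2>C_\delta(\rho+v)\}\le\delta.$$

**Proof.** *Step 1: An exponential inequality.* Condition on the grids and stack the $n+1$ subjects. For a candidate $F'$, let

$$z=z^F,\quad\Delta=z^{F'}-z,\quad V=\Omega^{F'}-\Omega^F,\quad X=z^\top\Delta-\operatorname{tr}V.$$

Then $\mathrm EX=0$ and $\mathrm{SURE}(F')-\mathrm{SURE}(F)=|\Delta|^2+2X$. The vector $\Delta$ is affine in $Y$ with linear part $V$, and $\|V\|_{\rm op}\le1$.

Let $p$ be the density of $Y$, and let $0<\tau\le1/2$. A change of variables gives $\int p(y+\tau\Delta(y))\det(I+\tau V)\,dy=1$. We also have

$$\ln\frac{p(y+\tau\Delta)}{p(y)}\ge-\tau z^\top\Delta-\frac{\tau^2}2|\Delta|^2,\qquad\ln\det(I+\tau V)\ge\tau\operatorname{tr}V-\tau^2\operatorname{tr}V^2.$$

Hence

$$\mathrm E\exp(-\tau X-\tau^2|\Delta|^2/2-\tau^2\operatorname{tr}V^2)\le1.\tag{7}$$

The covariance of the Gaussian vector $\Delta$ dominates $V^2$. Thus

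$$\mathrm Ee^{-|\Delta|^2}\le\det(I+2V^2)^{-1/2}\le e^{-\operatorname{tr}V^2/2}.$$

By Jensen's inequality, $\mathrm E\exp(-2\tau^2|\Delta|^2+\tau^2\operatorname{tr}V^2)\le1$. Combine this with (7) by Cauchy–Schwarz, and take $\tau=1/10$. For $\Xi(F')=2X+|\Delta|^2/2$ we obtain $\mathrm Ee^{-\Xi(F')/40}\le1$. Consequently

$$\mathrm E\max_{F'\in\mathcal N}\{-\Xi(F')\}\le40\ln|\mathcal N|.$$

Comparing the criterion at $\tilde F$ and at $F^\circ$ gives

$$\mathrm E\{\tfrac12|\Delta(\tilde F)|^2+\mathrm{pen}(\tilde F)\}\le\mathrm E|\Delta(F^\circ)|^2+\mathrm E\,\mathrm{pen}(F^\circ)+40\ln|\mathcal N|.\tag{8}$$

*Step 2: The approximation terms.* For one subject, direct calculation shows that

$$z^\circ-z=\Omega^\circ\{\mu-\mu^\circ+(A-A^\circ)\hat\xi+A^\circ(A-A^\circ)^\top z\}.$$

The operators $\Omega^\circ$ and $\Omega^\circ A^\circ$ have norm at most one. Both $z$ and $\hat\xi$ are centered with covariance at most $I$. By (2), $\mathrm E|z^\circ-z|^2\lesssim\kappa$.

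In $\mathrm{pen}(F^\circ)$, take $u_l=\hat\xi_l/(1+l)$. The residual on the grid is then $z-z^\circ+\mu-\mu^\circ+(A-A^\circ)\hat\xi$, and $\mathrm E|u|^2\le1$. So $\mathrm E\,\mathrm{pen}(F^\circ)\lesssim n\kappa$, and the right side of (8) is $O(n\kappa)$.

The $n+1$ reduced subjects are exchangeable, and $\tilde F$ is a symmetric function of them. It follows that

$$\mathrm E\|\tilde Z_0-Z^*\|_{D_0}^2\lesssim\rho,\qquad\mathrm E|\tilde u_0|^2\lesssim1.\tag{9}$$

*Step 3: Leaving the grid.* Interleave the functions $(1+l)f_l$ and $(1+l)\tilde f_l$, $l\ge0$, into one sequence $\tilde G$. It belongs to the class $\mathcal G$ of Lemma 3. In the notation of that lemma, $\tilde Z_0-Z^*=\tilde Gu$, where

$$|u|^2=2+|\tilde u_0|^2+\sum_{l\ge1}\hat\xi_{0l}^2/(1+l)^2$$

has bounded expectation.

Choose $B$ from Lemma 3(ii) with $\delta/2$ in place of $\delta$. By exchangeability, the probability that $D_0$ is not $(B,v+\rho)$-stable for $\tilde G$ equals the expected fraction of such grids. This is at most $\delta/2$. On a stable grid,

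$$\|\tilde Z_0-Z^*\|^2\le B\{\|\tilde Z_0-Z^*\|_{D_0}^2+(v+\rho)|u|^2\}.$$

Markov's inequality and (9) complete the proof. □

### 3.3. The minimax rate and the partition of designs

**Theorem 4** (Minimax rate). *Under Assumptions 1 and 2, for the class $\mathcal C$ in (C3) and every $\delta\in(0,\delta_0]$,*

$$\mathcal R_\delta(\mathcal C)\asymp_\delta(nNM)^{-\frac a{a+1}}+\big(N^{-a_1-1}+M^{-a_2-1}\big)\min\Big\{1,\Big(\frac{NM}{n^a}\Big)^{\frac1{a+1}}\Big\}.$$

**Proof.** Theorem 1 gives the lower bound, since $\mathcal F_1\subset\mathcal C$. For the upper bound, use Theorem 2 if $\kappa\le\kappa_\delta$ and Theorem 3 otherwise. □

**Corollary 5.** *Under the conditions of Theorem 4, let $n\to\infty$.*

(i) *$\mathcal R_\delta(\mathcal C)\to0$ if and only if $\min\{1/\min(N,M),\ NM/n^a\}\to0$.*

(ii) *If $N$ is bounded, then $\mathcal R_\delta(\mathcal C)\asymp_\delta\min\{1,(M/n^a)^{1/(a+1)}\}$.*

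Both statements follow directly from (1). Take one time dimension and $r_1=r_2=2$. The critical number of locations in (ii) is then $n^2$, $n^{4/3}$ and $n$ for spatial dimension one, two and three, respectively.

Table 1 gives the partition for twice differentiable surfaces on a square, the setting of [4]. Its three regions meet at $(\alpha,\beta)=(2/5,8/5)$.

**Table 1.** Minimax excess risk for $a_1=a_2=4$, $N\asymp n^\alpha$, $M\asymp n^\beta$ and $\alpha\le\min(\beta,1)$. The case $\beta\le\alpha$ is symmetric.

| Regime | Range | Rate | Effect of increasing $M$ |
|---|---|---|---|
| Pooled | $\beta\le\max(4\alpha,\ 13\alpha/2-1)$ | $(nNM)^{-2/3}$ | Decreases |
| Amplified | $4\alpha\le\beta\le2-\alpha$ | $MN^{-4}(nNM)^{-2/3}$ | Increases |
| Saturated | $\beta\ge\max(2-\alpha,\ 13\alpha/2-1)$ | $N^{-5}$ | None |

**Remark 3.** At $\alpha=\beta=1/2$ the excess risk is $n^{-4/3}$, although the mean has squared estimation error of order $n^{-1}$. For $\alpha=0$ and $\beta>1/5$, the squared error of the mean estimator in [4] stays at $n^{-4/5}$, while the excess risk rises to a constant at $\beta=2$. Additional locations never increase the oracle's own risk. The theorem shows that the gain they offer can become impossible to learn.

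We finally show that some condition like (C3) is necessary.

**Proposition 6.** *Suppose that (A) holds, $N\ge2$ is fixed, and $N_i\le N$ for all $i$. For arbitrary $M_1,\ldots,M_n$ and all sufficiently small $\delta$,*

$$\mathcal R_\delta(\mathcal F_N)\gtrsim\min(1,M/n),$$

*with constants allowed to depend on $N$.*

**Proof.** Choose smooth functions $\chi_0,\ldots,\chi_N$ of time with disjoint supports, each equal to a small constant $c$ on an inner cube. For $\omega=\pm1$ and $\varepsilon^2=1/(8n)$, let $Z=\sum_{l=0}^NX_l\chi_l$, where

$$X_0=\xi_1,\qquad X_1=\omega\varepsilon\xi_1-\sum_{l=2}^N\xi_l,\qquad X_l=\xi_l\quad(2\le l\le N).$$

Both models belong to $\mathcal F_N$ when $c$ is small.

Each subject misses at least one support. If $X_0$ or $X_1$ is missed, the remaining variables have the same law under both signs. If some $X_l$ with $l\ge2$ is missed, the two conditional laws of $X_1$ have unit variance and means differing by $2\varepsilon\xi_1$. The training data thus have Kullback–Leibler divergence at most $2n\varepsilon^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

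With probability bounded away from zero, subject $0$ visits each of the inner cubes $1,\ldots,N$. On this event its responses have the same law under both signs. The coefficient of $\chi_0$ in $Z^*$ is then $\omega\zeta$, where $\zeta$ is a centered Gaussian statistic that does not depend on $\omega$.

The sum of these responses, divided by $cM$, equals $\omega\varepsilon\xi_1$ plus independent noise of variance $N/(c^2M)$. Hence

$$\operatorname{Var}(\zeta)\ge\frac{\varepsilon^2}{\varepsilon^2+N/(c^2M)}\gtrsim\min(1,M/n).$$

The two oracles are at distance at least $2|\zeta|\,\|\chi_0\|$. Le Cam's two-point inequality, applied conditionally on subject $0$, gives the result. □

Suppose that $a>1$, that $N\ge2$ is fixed, and that $n\lesssim M=o(n^a)$. Under the other conditions of Theorem 4, the oracle over $\mathcal F_N$ is then uniformly learnable from $N+1$ visits per training subject, but not from $N$.

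## 4. Conclusion

Under Assumptions 1 and 2, formula (1) is the cost of predicting an individual surface with unknown mean and covariance. The term $\rho$ is the cost of learning smooth functions from all the measurements. The factor $v$ is the squared size of a feature that fits between a subject's visits or locations. The factor $\min(1,\kappa)$ is the share of that feature which the oracle can predict and the training data cannot teach.

Several questions remain. Our predictors use exhaustive search and require the class and the error variance to be known, so efficient and adaptive versions are open. The upper bounds hold in probability, and the exponent $b_0$ has not been optimized. We have not determined the rate for slowly decaying factors or for $\min(N,M)\gg n$. Without (C3), the rate is determined here only where Theorems 1 and 3 agree, namely when $v\lesssim\rho$ or $\kappa\gtrsim1$.

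## Appendix A

**Lemma 1.** *Suppose that (A) holds.*

(i) *Partition the time and space domains into $K_1$ and $K_2$ congruent cubes. There is a linear map $\Pi$ into piecewise polynomials of fixed degree on the product cells such that*

$$\|g-\Pi g\|_\infty\lesssim(K_1^{-a_1/2}+K_2^{-a_2/2})\|g\|_H.$$

(ii) *If $b>(a+1)/2$, a set $\mathcal N$ satisfying (2) exists.*

(iii) *Define*

$$\Psi(g)=\frac1N\sup_t\int g(t,s)^2dP_S+\frac1M\sup_s\int g(t,s)^2dP_T+\frac{\|g\|_\infty^2}{NM}.$$

*For $0<\tau\le1$,*

$$\Psi(g)\lesssim\tau\|g\|^2+\tau^{-\bar a}v\|g\|_H^2.\tag{10}$$

(iv) *For a random $N\times M$ grid $D$,*

$$\mathrm E(P_D\psi)^2\le(P\psi)^2+\frac{\mathrm E\{\mathrm E(\psi\mid T)^2\}}N+\frac{\mathrm E\{\mathrm E(\psi\mid S)^2\}}M+\frac{P\psi^2}{NM}.\tag{11}$$

*In particular, $\operatorname{Var}\langle g,g'\rangle_D\le\|g\|^2\Psi(g')$.*

**Proof.** (i) Let $I_1,I_2$ be cellwise Lagrange interpolation operators of sufficiently high fixed degree in the two domains. They are bounded in the supremum norm. Take $\Pi=I_1I_2$, write $g-\Pi g=(g-I_1g)+I_1(g-I_2g)$, and apply Taylor's theorem.

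(ii) Let $\Pi_m$ use $K_1\asymp4^{m/a_1}$ and $K_2\asymp4^{m/a_2}$, with $\Pi_{-1}=0$. If $\|g\|_H\le1$, then $\Pi_mg-\Pi_{m-1}g$ has supremum norm $O(2^{-m})$ and lies in a space of dimension $O(4^{m/a})$. For $m\le m_0$, cover these increments at radius $2^{m-2m_0}$. The total error is $O(2^{-m_0})$, and the log-cardinality is at most

$$C\sum_{m\le m_0}4^{m/a}(1+m_0-m)\lesssim4^{m_0/a}.$$

This is the classical entropy bound $C\varepsilon^{-2/a}$ at radius $\varepsilon$ (cf. [11]). The centers can be moved into the unit ball by doubling the radius.

Choose $s$ with $1/2<s<b-a/2$. Cover the $l$th function at radius $c\sqrt\rho\,(1+l)^{-s}$, using the single center zero whenever it suffices. For small $c$ the squared radii sum to at most $\rho$. The entropies sum to $O(\rho^{-1/a})$.

(iii) For every $p>0$,

$$g(t,s)^2\lesssim p^{-1}\int g(t',s)^2dP_T(t')+p^{a_1}\|g\|_H^2.$$

For $p\le1$, this follows from Taylor approximation on a cube of volume $p$ containing $t$ and from equivalence of norms on polynomials. For $p>1$ it is immediate. Take $p=1/(\tau N)$, and take $p=1/(\tau M)$ in the spatial analogue. Integration bounds the first two terms of $\Psi$. Applying the two inequalities in succession bounds the third.

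(iv) Expand the square and sort pairs of grid points by whether they share a visit, a location, both or neither. This is the four-term decomposition used in Theorem 1 of [4]. The last claim follows from Cauchy–Schwarz. □

**Lemma 2.** *Suppose that (A) and (C2) hold and that $a_1,a_2>1$. For $v+\rho\le\lambda\le1$, let*

$$\mathcal P_\lambda=\{gg':\ \|g\|,\|g'\|\le1,\ \ \|g\|_H^2,\|g'\|_H^2\le C/\lambda\}.$$

*There is $c_0=c_0(a_1,a_2)>0$ such that, for independent $N\times M$ grids $D_0,\ldots,D_n$,*

$$\mathrm E\sup_{\psi\in\mathcal P_\lambda}\Big\{\frac1{n+1}\sum_i|P_{D_i}\psi-P\psi|-\mathrm E|P_{D_0}\psi-P\psi|\Big\}\lesssim\lambda^{c_0}.$$

**Proof.** We first record some consequences of $\lambda\ge v+\rho$. We have $n^{-1}\lesssim\lambda^{1/(\bar a+1)}$ and $(nNM)^{-1}\le\lambda^{1+1/a}$. If $N\le C_0n$, then $(nN)^{-1}\lesssim\lambda^{2/(a_1+1)}$. Otherwise $M\le C_0n<N$, and

$$(nN)^{-1}\lesssim(nNM)^{-2/3}\le\lambda^{2(1+1/a)/3}.$$

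Both exponents exceed $1/a_1$, because $a_1>1$. The corresponding statement holds for $nM$ and $a_2$.

Hence there are $\theta,c_1>0$, depending only on $a_1$ and $a_2$, for which the choices $K_1\asymp\lambda^{-(1+2\theta)/a_1}$ and $K_2\asymp\lambda^{-(1+2\theta)/a_2}$ give

$$\Gamma:=(1+K_1/N)(1+K_2/M)\lesssim n\lambda^{c_1}.$$

Put $K=K_1K_2$, and let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle [12, Theorem 4.12] remove the absolute values. Since $|P\psi|\le1$, they bound the quantity in the lemma by a multiple of

$$n^{-1/2}+\mathrm E\sup_{\psi\in\mathcal P_\lambda}\Big|n^{-1}\sum_i\sigma_iP_{D_i}\psi\Big|.$$

By Lemma 1(i), $\|g-\Pi g\|_\infty\lesssim\lambda^\theta$. Thus $P|\Pi g\,\Pi g'|\lesssim1$ and

$$|gg'-\Pi g\,\Pi g'|\lesssim\lambda^\theta(1+|\Pi g|+|\Pi g'|).$$

Expand $\Pi g\,\Pi g'$ in rescaled monomials $\pi$, each supported on one cell $Q$ and bounded by one. By equivalence of norms on each cell, the absolute coefficients sum to $O(K)$. The cellwise suprema of $1+|\Pi g|+|\Pi g'|$ also sum to $O(K)$. The supremum above is therefore at most a multiple of

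$$\max_\pi\Big|\frac Kn\sum_i\sigma_iP_{D_i}\pi\Big|+\lambda^\theta\max_Q\frac Kn\sum_iP_{D_i}(Q).\tag{12}$$

The variable $KP_D(Q)$ has bounded mean and is a product of two independent scaled binomial variables. A binomial variable with mean $m$ has $q$th moment $O(m+m^q)$. So $\mathrm E\{KP_D(Q)\}^q\lesssim\Gamma^{q-1}$ for each fixed integer $q\ge2$.

For independent centered variables, Rosenthal's inequality states that

$$\mathrm E\Big|\sum_iX_i\Big|^q\le C_q\Big\{\Big(\sum_i\mathrm EX_i^2\Big)^{q/2}+\sum_i\mathrm E|X_i|^q\Big\}.$$

After centering, each average in (12) thus has $q$th moment of order at most $(\Gamma/n)^{q/2}+(\Gamma/n)^{q-1}\lesssim\lambda^{c_1q/2}$. There are $O(K)$ such averages. Choose $q$ so that $K^{1/q}\lesssim\lambda^{-c_1/4}$. The expectation of (12) is then $O(\lambda^{c_1/4}+\lambda^\theta)$. Since $n^{-1/2}\lesssim\lambda^{c_1/2}$, we may take $c_0=\min(c_1/4,\theta)$. □

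Let $\mathcal G$ be the set of sequences $G=(g_l)_{l\ge1}$ with $\|g_l\|_H\le2^bLl^{1-b}$, and write $Gu=\sum_lu_lg_l$. Call a grid $D$ *$(B,\eta)$-stable* for $G$ if

$$\|Gu\|^2\le B(\|Gu\|_D^2+\eta|u|^2)\quad\text{for all }u\in\ell^2.$$

This is a sampling inequality in the sense of [15]. Over a full smoothness ball, $\eta$ cannot be of smaller order than $N^{-a_1}+M^{-a_2}$. The next lemma gains a factor $N^{-1}$ in the first term and $M^{-1}$ in the second.

**Lemma 3.** *Suppose that (A) and (B2) hold, with $b_0=2+\max(2\bar a+3,\ 2/c_0)$. For each $\delta>0$ there is $B=B_\delta$ with the following properties.*

(i) *For every fixed $G\in\mathcal G$, a random $N\times M$ grid is $(B,v)$-stable with probability at least $1-\delta$.*

(ii) *If (C2) also holds, then for independent $N\times M$ grids $D_0,\ldots,D_n$,*

$$\mathrm E\sup_{G\in\mathcal G}\frac{\#\{i:D_i\text{ is not }(B,v+\rho)\text{-stable for }G\}}{n+1}\le\delta.$$

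**Proof.** Let $\eta=v$ in (i) and $\eta=v+\rho$ in (ii). Put $\lambda=B_1\eta$ and $p=b-2$. The constants $B_1\ge1$ and $\lambda_0\le1$ will be chosen in terms of $\delta$. By Cauchy–Schwarz,

$$\|Gu\|_H^2\lesssim q(u):=\sum_ll^{-2p}u_l^2.$$

If $\lambda\ge\lambda_0$, this makes every grid stable once $B$ is large. Assume therefore that $\lambda<\lambda_0$.

The coordinates beyond $k_0=\lceil\lambda^{-1/(2p)}\rceil$ contribute a function whose squared supremum norm is $O(\lambda|u|^2)$. It suffices to consider $u\in\mathbb R^{k_0}$.

Choose a basis $u^{(1)},\ldots,u^{(k_0)}$ that is orthonormal for the form $\|Gu\|^2+\lambda|u|^2$ and diagonalizes $q$, with decreasing eigenvalues. On the subspace $u_1=\cdots=u_{k-1}=0$ we have $q(u)\le k^{-2p}|u|^2$. The Courant–Fischer theorem therefore gives $q(u^{(k)})\le k^{-2p}/\lambda$. The functions $\phi_k=Gu^{(k)}$ satisfy

$$\|\phi_k\|\le1,\qquad\|\phi_k\|_H^2\lesssim k^{-2p}/\lambda.$$

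Define

$$X_G(D)=\sum_{j,k\le k_0}\big|\langle\phi_j,\phi_k\rangle_D-\langle\phi_j,\phi_k\rangle\big|.$$

If $X_G(D)\le1/2$, then $\|Gu\|^2\le2\|Gu\|_D^2+\lambda|u|^2$ on $\mathbb R^{k_0}$. So for large $B$, the indicator that $D$ is unstable is at most $2X_G(D)$.

For $j\le k$, apply Lemma 1(iv) and then (10) with $\tau=(k^{-2p}/B_1)^{1/(\bar a+1)}$. This gives $\operatorname{Var}\langle\phi_j,\phi_k\rangle_D\lesssim\tau$. Since $p>2(\bar a+1)$,

$$\mathrm EX_G(D)\lesssim B_1^{-1/(2\bar a+2)}\sum_kk^{1-p/(\bar a+1)}\lesssim B_1^{-1/(2\bar a+2)}.$$

Taking $B_1$ large proves (i).

Each product $\phi_j\phi_k$ belongs to $\mathcal P_\lambda$. By Lemma 2,

$$\mathrm E\sup_G\frac1{n+1}\sum_iX_G(D_i)\lesssim B_1^{-1/(2\bar a+2)}+k_0^2\lambda^{c_0}\lesssim B_1^{-1/(2\bar a+2)}+\lambda_0^{c_0/2},$$

where the last step uses $p\ge2/c_0$. Taking $B_1$ large and $\lambda_0$ small proves (ii). □

**Lemma 4.** *Under (A) and (C3)(b), the distances in the proof of Theorem 2 satisfy $h^2(F,F')\lesssim h_0^2(F,F')$ for all $F,F'\in\mathcal F_J$.*

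**Proof.** Fix a grid of size $(N+N')\times(M+M')$. Draw a uniform random subgrid $I$ of the size used in the likelihood. In each domain, this keeps either all the indices, or half of them with at least $2J+1$ kept. Any set of at most $2J+1$ grid points is therefore retained with probability at least some $c=c(J)\in(0,1]$.

Under both models, the signal minus $\mu$ lies in the column space of $(A,A',\mu'-\mu)$. Let $U$ have orthonormal columns spanning this space, whose dimension is at most $2J+1$. If the dimension is zero, the two laws agree. Otherwise, as in volume sampling [5], the Cauchy–Binet formula gives

$$\mathrm E_I\det(U_I^\top U_I)\ge c\det(U^\top U)=c.$$

The eigenvalues of $U_I^\top U_I$ lie in $[0,1]$. So with probability at least $c/2$, they are all at least $c/2$.

For such a subgrid, $\mu+U(U_I^\top U_I)^{-1}U_I^\top(Y-\mu)_I$ equals the signal on the whole grid plus Gaussian noise whose covariance has norm at most $2/c$. Adding independent noise reproduces the full-grid experiment with error variance $2/c$. By data processing, the Hellinger distance on $I$ is at least the distance in this noisier experiment.

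It remains to compare the two noise levels. For normal laws with means $\mu,\mu'$ and covariances $\Sigma,\Sigma'$, put

$$\bar\Sigma=\frac{\Sigma+\Sigma'}2,\qquad V=\tfrac12\bar\Sigma^{-1/2}(\Sigma-\Sigma')\bar\Sigma^{-1/2},\qquad m=\bar\Sigma^{-1/2}(\mu-\mu').$$

Their Hellinger affinity is $\det(\mathrm{Id}-V^2)^{1/4}e^{-|m|^2/8}$. The squared distance therefore has order $\min(1,\operatorname{tr}V^2+|m|^2)$, with absolute constants.

Raising the error variance from $1$ to $2/c$ leaves $\Sigma-\Sigma'$ unchanged. It replaces $\bar\Sigma$ by a matrix between $\bar\Sigma$ and $(2/c)\bar\Sigma$, so it changes the squared distance by at most a constant factor. Averaging over $I$ and then over the grid proves the lemma. □
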